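# THE MAXIMUM BIAS OF TUKEY'S MEDIAN WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

Chen and Tyler (2002) found the maximum contamination bias of Tukey's median at halfspace symmetric distributions and bounded it elsewhere. We determine it exactly, at every contamination level, for every distribution on $\mathbb R^d$, $d\ge2$, which gives no mass to hyperplanes and has contiguous support. Point masses are least favorable throughout this class. Under an additional smoothness condition we also find the contamination sensitivity, a necessary and sufficient condition for it to be finite, and the influence function in several asymmetric cases. For each $d\ge3$ we exhibit a normal mixture at which the maximum bias has exact order $\sqrt\varepsilon$. This disproves the general finiteness of the contamination sensitivity asserted in Chen and Tyler's Theorem 4.3.

*Key words and phrases.* Breakdown point, contamination sensitivity, halfspace depth, influence function, maximum bias, multivariate median.

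## 1. Introduction and summary

The depth of Tukey (1975) assigns to a point the least probability of a closed halfspace containing it, and a point of greatest depth serves as a multivariate median. Donoho and Gasko (1992) showed that, at continuous centrosymmetric distributions, this median has limiting breakdown point $\frac13$ in every dimension $d\ge2$. Chen and Tyler (2002) went on to compute its influence function and maximum bias. Their Theorem 3.4 concerns absolutely continuous halfspace symmetric distributions. It says that a fraction $\varepsilon<\frac13$ of contamination can move the median exactly as far as the most distant point of depth $\frac12-\frac{\varepsilon}{1-\varepsilon}$. Without symmetry they obtain upper bounds only.

Other bias bounds which do not require symmetry are given by Mizera (2002), by Zhu, Jiao and Steinhardt (2020) and, on metric spaces, by Louvet and Paindaveine (2026). Adrover and Ruiz (2025) relate the symmetric formula to concentration inequalities. More is known about breakdown: Liu, Zuo and Wang (2017) found the exact finite sample breakdown point for data in general position; see also Liu, Luo and Zuo (2018). To our knowledge, the maximum bias function itself has not been determined at asymmetric distributions.

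The missing ingredient is a second function besides the depth $\pi(x)$. Let $\Lambda(x)$ be the least $\alpha$ such that $\mathbb R^d$ is covered by closed halfspaces of probability at most $\alpha$ whose boundaries pass through $x$. For distributions which give no mass to hyperplanes and have contiguous support, we prove the following in Sections 3 and 4.

1. Some $\varepsilon$-contamination makes $x$ a deepest point if and only if $\Lambda(x)-\pi(x)\le\frac{\varepsilon}{1-\varepsilon}$, and then the point mass at $x$ does so.
2. The maximum bias is the greatest distance from the median to such a point. Under halfspace symmetry $\Lambda\equiv\frac12$, and the formula of Chen and Tyler results.
3. Under the smoothness condition (C3) below, the contamination sensitivity has an explicit form. It is finite if and only if the gross error sensitivity is, and this happens exactly when the normals of the minimal halfspaces at the median have the origin in the interior of their convex hull. If in addition there are just $d+1$ such normals, the influence function is piecewise constant and the two sensitivities are equal.
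4. If the normals instead form a lower dimensional simplex about the origin, and a second order condition holds, the maximum bias is asymptotic to an explicit positive multiple of $\sqrt\varepsilon$.

Section 2 contains the definitions. In Section 5 we give the maximum bias in closed form for the uniform distribution on a triangle, the example which Chen and Tyler used to illustrate their bounds. We also show there that case 4 occurs at a mixture of three normal distributions. Proofs are in the Appendix.

## 2. Tukey's median and the covering level

Let $X$ have distribution $P$ on $\mathbb R^d$, $d\ge2$. For $u\ne0$ put
$$H(u,x)=\{y:u'y\le u'x\},\qquad F_u(t)=P(u'X\le t),\qquad G(u,x)=P\{H(u,x)\}.$$
Extrema over directions are taken over the unit sphere $S^{d-1}$.

The depth of $x$ under a finite nonzero measure $\nu$ is $\pi(x;\nu)=\inf_u\nu\{H(u,x)\}$. Its upper level sets at positive levels are compact and convex, and it attains a positive maximum $\Pi(\nu)$ on a set $\operatorname{Med}(\nu)$; see Donoho and Gasko (1992) or Rousseeuw and Ruts (1999). Tukey's median $T(\nu)$ is the centroid of $\operatorname{Med}(\nu)$ within its affine hull. We abbreviate $\pi(x)=\pi(x;P)$ and $\Pi=\Pi(P)$, and write
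$$L(\alpha)=\{x:\pi(x)\ge\Pi-\alpha\},\qquad \|C\|=\sup_{x\in C}|x|.$$
By translation we always arrange that $T(P)=0$.

Let $P(\varepsilon,Q)=(1-\varepsilon)P+\varepsilon Q$, and write $P(\varepsilon,x)$ when $Q$ is the point mass $\delta_x$. Throughout,
$$\eta=\frac{\varepsilon}{1-\varepsilon},$$
so that $P(\varepsilon,Q)$ and $P+\eta Q$ have the same deepest points. The maximum bias and the breakdown point are
$$B(\varepsilon)=\sup_Q|T(P(\varepsilon,Q))|,\qquad \varepsilon^*=\inf\{\varepsilon:B(\varepsilon)=\infty\},$$
where $Q$ ranges over all probability measures. Our two basic conditions are these.

**(C1)** Every hyperplane has $P$-probability zero.

**(C2)** The support of $P$ is contiguous: each $F_u$ is strictly increasing on $\{t:0<F_u(t)<1\}$.

Both hold for every absolutely continuous distribution with connected support. Under (C1), $G$ is jointly continuous.

Call a set of nonzero vectors *balanced* if its convex hull contains the origin. Finitely many halfspaces $H(u_i,x)$ cover $\mathbb R^d$ exactly when the $u_i$ are balanced. We define the *covering level* by
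$$\Lambda(x)=\min\Big\{\max_{0\le i\le d}G(u_i,x):\ u_0,\dots,u_d\in S^{d-1}\text{ balanced}\Big\},\tag{1}$$
with repetitions allowed, and we put
$$\Delta(x)=\Lambda(x)-\pi(x),\qquad A(\eta)=\{x:\Delta(x)\le\eta\}.$$
Under (C1) the minimum in (1) is attained, and $\pi$ and $\Lambda$ are continuous.

The compact set $\{u\in S^{d-1}:G(u,x)\le\alpha\}$ is balanced if and only if it meets every closed hemisphere. Together with Carathéodory's theorem, this gives
$$\Lambda(x)=\sup_{v}\ \min_{u:\,u'v\le0}G(u,x).\tag{2}$$
Thus $\Lambda(x)$ is the maximal angular halfspace depth, in the sense of Small (1987), of the direction $(X-x)/|X-x|$.

One halfspace in any covering contains the median. Also, since $G(u,x)+G(-u,x)=1$ and the sphere is connected, some $u$ has $G(\pm u,x)=\frac12$. Hence
$$\Pi\le\Lambda(x)\le\tfrac12\qquad\text{and}\qquad A(\eta)\subset L(\eta).\tag{3}$$

## 3. General distributions

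### 3.1. The attainable medians

The first theorem identifies the points which contamination can make deepest.

**Theorem 3.1.** *Assume* (C1) *and* (C2)*, and let $0\le\varepsilon<1$. For $x\in\mathbb R^d$ the following are equivalent:*

(a) $x\in\operatorname{Med}(P(\varepsilon,Q))$ *for some $Q$;*

(b) $x\in\operatorname{Med}(P(\varepsilon,x))$;

(c) $\Delta(x)\le\eta$.

*If $\Delta(x)<\eta$, then $\operatorname{Med}(P(\varepsilon,x))=\{x\}$. If $\Delta(x)>\eta$, then a single point $y$ is strictly deeper than $x$ under $P(\varepsilon,Q)$ for every $Q$.*

For $\varepsilon=0$ this is the known ray basis theorem, which says that a point is deepest if and only if its minimal halfspaces cover the space. See Donoho and Gasko (1992), Rousseeuw and Ruts (1999), Theorem 5.1 of Chen and Tyler (2002) and, under local versions of (C1) and (C2), Laketa and Nagy (2022). Our use of coverings comes from that result. Theorem 3.1 shows that the amount by which the covering property fails at $x$ is exactly the mass which must be added to make $x$ a median.

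### 3.2. Contamination bias and breakdown

For $v\in S^{d-1}$, the maximal depth of the projection of $P$ on $v^\perp$ is
$$\Pi_v=\max_y\ \min_{u\perp v}G(u,y).$$
Put $\Pi_-=\inf_v\Pi_v$. Our main result is the following.

**Theorem 3.2.** *Assume* (C1) *and* (C2)*. For every $0<\varepsilon<1$,*
$$B(\varepsilon)=\sup_x|T(P(\varepsilon,x))|=\sup\Big\{|x|:\ \Lambda(x)-\pi(x)\le\frac{\varepsilon}{1-\varepsilon}\Big\}.\tag{4}$$
*This quantity is finite if and only if $\eta<\Pi_-$, and in that case $A(\eta)$ is the closure of $\{T(P(\varepsilon,x)):x\in\mathbb R^d\}$. In particular, $\varepsilon^*=\Pi_-/(1+\Pi_-)$.*

If $P$ is halfspace symmetric, then $\Pi=\frac12$, and (3) forces $\Lambda\equiv\frac12$ and $A(\eta)=L(\eta)$. So (4) reduces to Chen and Tyler's Theorem 3.4. In general, the bound $\|L(\eta)\|$ of their Theorem 4.1 amounts to replacing $\Lambda(x)$ by its minimum value $\Pi$. Section 5.1 shows that this can be inaccurate even to first order in $\varepsilon$.

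The expression for $\varepsilon^*$ is the population counterpart of the finite sample formula of Liu, Zuo and Wang (2017). The idea of placing the contamination on a line through the median of a projection is theirs.

Condition (C2), which Chen and Tyler do not impose, serves to control ties. Without it a deepest point need not have the covering property even for $\varepsilon=0$ [Laketa and Nagy (2022), Example 2]. The following remains true.

**Corollary 3.1.** *Assume only* (C1)*. Then $\operatorname{Med}(P(\varepsilon,x))=\{x\}$ whenever $\Delta(x)<\eta$, and $\operatorname{Med}(P(\varepsilon,Q))$ meets $A(\eta)$ for every $Q$.*

## 4. Smooth distributions

### 4.1. Contamination sensitivity

We now let $\varepsilon\to0$. The influence function is $IF(x)=\lim_{\varepsilon\to0}T(P(\varepsilon,x))/\varepsilon$. The gross error sensitivity and the contamination sensitivity are
$$\gamma=\sup_x\limsup_{\varepsilon\to0}\frac{|T(P(\varepsilon,x))|}{\varepsilon},\qquad \gamma^*=\limsup_{\varepsilon\to0}\frac{B(\varepsilon)}{\varepsilon},$$
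so that $\gamma\le\gamma^*$. Let
$$U=\{u\in S^{d-1}:G(u,0)=\Pi\}$$
be the set of normals of the minimal halfspaces at the median. It is compact, and it is balanced by Theorem 3.1 with $\varepsilon=0$. We add a third condition.

**(C3)** The map $(u,t)\mapsto F_u(t)$ is continuously differentiable near $U\times\{0\}$, and $f_u=F_u'(0)>0$ for $u\in U$.

For example, (C3) holds if $P$ has a continuous density which is positive at the median and is $O(|x|^{-d-1})$ at infinity. Define
$$m(h)=\max_{u\in U}(-f_uu'h),\qquad \ell(h)=\min\Big\{\max_if_{u_i}u_i'h:\ u_0,\dots,u_d\in U\text{ balanced}\Big\}.$$
Both functions are nonnegative, continuous and positively homogeneous.

**Theorem 4.1.** *Under* (C1)–(C3)*, with the convention $1/0=\infty$,*
$$\gamma^*=\lim_{\varepsilon\to0}\frac{B(\varepsilon)}{\varepsilon}=\Big[\min_{|h|=1}\{\ell(h)+m(h)\}\Big]^{-1}.\tag{5}$$
*The following are equivalent:* (a) *the origin is interior to the convex hull of $U$;* (b) $\gamma^*<\infty$; (c) $\gamma<\infty$. *They always hold when $d=2$.*

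### 4.2. The influence function and gross error sensitivity

Theorem 3.1 gives $IF(0)=0$. For $x\ne0$, let $[0,x]$ denote the segment from $0$ to $x$, and put
$$\psi_x(h)=\min_{u\in U}\big\{f_uu'h+\mathbf 1(u'x<0)\big\}.$$

**Theorem 4.2.** *Assume* (C1)–(C3)*, and let $x\neq0$.*

(a) *Suppose that $U\cap x^\perp$ is balanced. Then, for $0<\varepsilon<1$,*
$$\operatorname{Med}(P(\varepsilon,x))=\begin{cases}\{x\},&\pi(x)>\Pi-\eta,\\ [0,x]\cap L(\eta),&\pi(x)\le\Pi-\eta.\end{cases}$$
*If $m(x)>0$, then $IF(x)=x/\{2m(x)\}$. If $m(x)=0$, then $|T(P(\varepsilon,x))|/\varepsilon\to\infty$.*

(b) *Suppose that the origin is interior to the convex hull of $U$. Then $T(P(\varepsilon,x))/\varepsilon$ stays bounded as $\varepsilon\to0$, and all its limit points maximize $\psi_x$. If the maximizer is unique, it equals $IF(x)$.*

Under halfspace symmetry $U$ is the whole sphere, so part (a) applies to every $x$ and gives the behavior described in Chen and Tyler's Theorem 3.1. Part (b) rests on the kind of max–min localization used for the sample median by Nolan (1999) and Bai and He (1999). We do not determine the influence function in the cases left out by (a) and (b). The simplest asymmetric configuration is covered completely.

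**Corollary 4.1.** *Assume* (C1)–(C3)*, and suppose that $U=\{u_0,\dots,u_d\}$ has the origin in the interior of its convex hull. For $J\subset\{0,\dots,d\}$, let $h_J$ be the unique vector for which*
$$f_{u_j}u_j'h_J+\mathbf 1(j\in J)$$
*does not depend on $j$. Then $IF(x)=h_{\{j:\,u_j'x<0\}}$ for every $x$, and*
$$\gamma=\gamma^*=\max_J|h_J|.$$

Thus the inequality $\gamma^*\ge2\gamma$, which Chen and Tyler found under symmetry, does not extend to asymmetric distributions.

### 4.3. A square root law

For $d\ge3$ the set $U$ need not span $\mathbb R^d$. This geometric possibility is known for uniform distributions on convex bodies; see Patáková, Tancer and Wagner (2022) and Jiao and Zhu (2026). By Theorem 4.1 it makes both sensitivities infinite. We find the rate of the bias under the following condition.

**(C4)** $U=\{u_0,\dots,u_k\}$ with $k<d$, the $u_j$ are affinely independent, and $\sum b_ju_j=0$ with $b_j>0$ and $\sum b_j=1$. The map $(u,t)\mapsto F_u(t)$ is twice continuously differentiable near $U\times\{0\}$. For each $j$, the Hessian $\Gamma_j$ at $\theta=0$ of $\theta\mapsto F_{u_j+\theta}(0)$, $\theta\in u_j^\perp$, is positive definite.

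Write $f_j=f_{u_j}$. Let $N$ be the orthogonal complement of the span of $U$, and let $p$ be the orthogonal projection on $N$. Define positive definite operators on $N$ by
$$\Sigma_j=p\,\Gamma_j^{-1}\big|_N,\qquad M=\sum_jb_jf_j\Sigma_j.$$

**Theorem 4.3.** *Under* (C1)–(C4)*,*
$$\lim_{\varepsilon\to0}\frac{B(\varepsilon)}{\sqrt\varepsilon}=\sqrt2\max_{e\in N,\ |e|=1}\ \sum_{j=0}^kb_j\,\big|\Sigma_j^{1/2}M^{-1}e\big|\ \in(0,\infty).$$

## 5. Some examples with discussion

### 5.1. Uniform distribution over a triangle

Let $P$ be uniform on an equilateral triangle of side 2 centered at the origin. Up to translation, this is the example in Section 5.3 of Chen and Tyler (2002). Let $a\ge b\ge c>0$ be the ordered barycentric coordinates of an interior point $x$. Then $\pi(x)=4bc$, as found by Rousseeuw and Ruts (1999), and we show in the Appendix that
$$\Lambda(x)=\begin{cases}\min\{4ab,\tfrac12\},&a<\tfrac12,\\ \tfrac12,&a\ge\tfrac12.\end{cases}\tag{6}$$
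With $\eta_1=(29-6\sqrt6)/150$ and $\eta_2=49/162$, Theorem 3.2 then yields
$$B(\varepsilon)=\begin{cases}(1-\sqrt{1-3\eta})/\sqrt3,&0<\eta\le\eta_1,\\[2pt] \sqrt{3\eta/2}-\sqrt3/6,&\eta_1\le\eta\le\eta_2,\\[2pt] 2/\sqrt3-\sqrt{3/2-3\eta},&\eta_2\le\eta<\frac12.\end{cases}\tag{7}$$
The worst displacement is first toward a vertex, then toward the midpoint of a side, and finally toward a vertex again. The changes occur at $\varepsilon\approx0.087$ and $\varepsilon\approx0.232$. The table compares (7) with the better of Chen and Tyler's two bounds, their (43).

| $\varepsilon$ | 0.05 | 0.10 | 0.20 | 0.30 |
|---|---|---|---|---|
| Exact maximum bias | 0.048 | 0.120 | 0.324 | 0.692 |
| Earlier upper bound | 0.114 | 0.211 | 0.391 | 0.777 |

Here $U$ consists of the three outer normals of the sides, and $f_u=4/(3\sqrt3)$. By Corollary 4.1, the influence function takes six values away from the origin, each of length $\sqrt3/2$. Hence $\gamma=\gamma^*=\sqrt3/2$, one third of the earlier bound $3\sqrt3/2$.

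### 5.2. A mixture of three normal distributions

Let $d\ge3$, and let $e_0,e_1,e_2$ be unit vectors with sum zero. Take
$$P=\tfrac13\sum_j\operatorname{Normal}_d(e_j,I_d).$$
With $\Phi$ and $\varphi$ denoting the standard normal distribution function and density, $F_u(t)=\frac13\sum_j\Phi(t-u'e_j)$ for $u\in S^{d-1}$.

To minimize $G(u,0)$, put $t_j=-u'e_j$. The vector $(t_j)$ ranges over the disc $\sum t_j=0$, $\sum t_j^2\le\frac32$, and we must minimize $\frac13\sum\Phi(t_j)$ there. At an interior critical point the $\varphi(t_j)$ are equal. Since the three $t_j$ sum to zero, they all vanish, and the value is $\frac12$. At a boundary critical point, $\varphi(t_j)=\alpha+\beta t_j$ for some $\alpha,\beta$. As $\varphi$ is strictly concave on $[-1,1]$, two of the $t_j$ coincide, and so $(t_j)$ is a permutation of $\pm(1,-\frac12,-\frac12)$.

The minimum is therefore $\frac13\{\Phi(1)+2\Phi(-\frac12)\}\approx0.486$, attained exactly at $u=-e_0,-e_1,-e_2$. These directions are balanced, so the origin is a median. The argument of Lemma A.1 below shows that it is the only one. Thus $U=\{-e_0,-e_1,-e_2\}$, and
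$$f_j=f=\tfrac13\{\varphi(1)+2\varphi(\tfrac12)\}.$$

By reflection symmetry, $\Gamma_j$ has no cross terms between $N$ and the plane of the $e_j$. Differentiating twice along great circles gives the eigenvalue $\frac13\{\frac74\varphi(\frac12)-\varphi(1)\}>0$ in that plane, and the eigenvalue
$$\kappa=\tfrac13\{\varphi(\tfrac12)-\varphi(1)\}>0$$
on $N$. So (C4) holds with $k=2$, and Theorem 4.3 gives
$$B(\varepsilon)\sim\frac{\sqrt{2\kappa}}{f}\sqrt\varepsilon\approx0.859\sqrt\varepsilon.$$
By Theorem 4.2(a), every nonzero $x\in N$ has infinite influence.

Chen and Tyler's Theorem 4.3 asserts that $\gamma^*<\infty$ whenever $P$ is absolutely continuous and $\inf_uF_u'(0)>0$. Here $F_u'(0)\ge\varphi(1)$ for every unit vector $u$, so that assertion is false for each $d\ge3$. Their proof encloses $L(\eta)$ in a polyhedron built from a finite covering by minimal halfspaces. In this example the polyhedron contains $N$ and is unbounded.

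## Appendix: Proofs and technical results

**Proof of Theorem 3.1.** We work with $P+\eta Q$. Let $y\ne x$. By (2), some $u$ satisfies $u'(y-x)\le0$ and $G(u,x)\le\Lambda(x)$. Choose $u_n\to u$ with $u_n'(y-x)<0$. The halfspace $H(u_n,y)$ omits $x$, and its probability is at most $G(u_n,x)$, which tends to $G(u,x)$. Consequently
$$\pi(y;P+\eta\delta_x)\le\Lambda(x)\quad(y\ne x),\qquad \pi(x;P+\eta\delta_x)=\pi(x)+\eta.\tag{8}$$
This proves that (c) implies (b), and also the assertion for $\Delta(x)<\eta$. Only (C1) has been used so far. Clearly (b) implies (a). It remains to prove the last assertion, which shows that (a) implies (c).

Put $\alpha=\pi(x)+\eta$ and suppose $\Lambda(x)>\alpha$. By (2) there is a unit vector $v$ for which
$$g(t)=\min_{u:\,u'v\le0}G(u,x+tv)$$
satisfies $g(0)>\alpha$. The function $g$ is continuous and tends to $0$ as $t\to\infty$. Fix $t>0$ with $\alpha<g(t)<g(0)$, and let $y=x+tv$.

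We first show that $G(u,y)>0$ whenever $u'v>0$. Suppose instead that $G(u_0,y)=0$ with $u_0'v>0$. Let $u_1$ attain $g(t)$, and choose $s\ge0$ so that $w=u_1+su_0$ is orthogonal to $v$. Since $u_0'(X-y)>0$ almost surely,
$$P\{w'(X-y)\le0\}\le G(u_1,y)=g(t).$$
The left side is $1$ if $w=0$, and is $G(w,x)\ge g(0)$ otherwise. Either case contradicts $g(t)<g(0)$.

Now consider the continuous function
$$r(u)=\max\{G(u,y)-\alpha,\ G(u,y)-G(u,x)\}.$$
If $u'v\le0$, its first entry is at least $g(t)-\alpha>0$. If $u'v>0$, then $G(u,y)>0$, and (C2) shows that either $G(u,y)>G(u,x)$ or $G(u,y)=1>\alpha$. Hence $r_0=\min_ur(u)>0$.

Let $\nu=P+\eta Q$ for an arbitrary $Q$, and note that $\pi(x;\nu)\le\alpha$. If $r(u)$ equals its first entry, then $\nu\{H(u,y)\}\ge\alpha+r_0$. If it equals its second entry, then $H(u,y)\supset H(u,x)$ and $\nu\{H(u,y)\}\ge\nu\{H(u,x)\}+r_0$. Therefore $\pi(y;\nu)\ge\pi(x;\nu)+r_0$. The point $y$ was chosen without reference to $Q$. $\square$

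**Proof of Theorem 3.2.** By Theorem 3.1,
$$\sup_x|T(P(\varepsilon,x))|\le B(\varepsilon)\le\|A(\eta)\|.\tag{9}$$

*Step 1: $A(\eta)$ is bounded if $\eta<\Pi_-$.* Suppose that $x_n\in A(\eta)$, $|x_n|\to\infty$ and $x_n/|x_n|\to v$. Then $\pi(x_n)\to0$, so $\limsup\Lambda(x_n)\le\eta$. Let $y$ attain $\Pi_v$. An optimal covering at $x_n$ has a member $H(u_n,x_n)$ containing $y$. Pass to a subsequence with $u_n\to u$.

From $u_n'y\le u_n'x_n$ we get $u'v\ge0$. If $u'v>0$, then $G(u_n,x_n)\to1$, contrary to $\Lambda\le\frac12$. So $u\perp v$, and
$$\eta\ge\limsup\Lambda(x_n)\ge\lim G(u_n,y)=G(u,y)\ge\Pi_v\ge\Pi_-.$$

*Step 2: the left side of* (9) *is infinite if $\eta\ge\Pi_-$.* For fixed $y$, the map $v\mapsto\min_{u\perp v}G(u,y)$ is lower semicontinuous. Hence so is $v\mapsto\Pi_v$, and some $v$ attains $\Pi_-$.

The projection of $P$ on $v^\perp$ satisfies (C1) and (C2). Let $y$ be a median of this projection. There are balanced vectors $u_i\perp v$ with $G(u_i,y)=\Pi_-$. For $d\ge3$ this is Theorem 3.1 with $\varepsilon=0$, and for $d=2$ one takes the two half-lines at the univariate median. Thus $\Delta(z_t)\le\Lambda(z_t)\le\Pi_-$ at every point $z_t=y+tv$. If $\eta>\Pi_-$, then $T(P(\varepsilon,z_t))=z_t$, which is unbounded.

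If $\eta=\Pi_-$, we still have $z_t\in\operatorname{Med}(P(\varepsilon,z_t))$. We use Minkowski's theorem that a compact convex set in $\mathbb R^d$ with centroid $c$ contains $c-(z-c)/d$ whenever it contains $z$ [Bonnesen and Fenchel (1934), Section 34]. Suppose that $c_t=T(P(\varepsilon,z_t))$ stays bounded as $t\to\infty$. Then the medians $w_t=c_t-(z_t-c_t)/d$ satisfy $v'w_t\to-\infty$. The halfspaces $H(v,w_t)$ eventually omit $z_t$, and their probabilities tend to $0$. This is impossible, since the maximal depth of $P+\eta\delta_{z_t}$ is at least $\eta$.

*Step 3: the closure statement.* Let $0<\eta<\Pi_-$ and $x\in A(\eta)$. If $\operatorname{Med}(P(\varepsilon,x))=\{x\}$, then $x$ is itself a value of $T$. Otherwise $\Delta(x)=\eta$, and $P+\eta\delta_x$ has another median $x+v$, $v\ne0$, of depth $\pi(x)+\eta=\Lambda(x)\in(0,\frac12]$. We show that $\Delta(x+tv)<\eta$ for $0<t\le1$.

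If $u'v<0$, then $H(u,x+v)$ omits $x$. Using continuity for the case $u'v=0$, we obtain
$$G(u,x+v)\ge\Lambda(x)\qquad\text{whenever }u'v\le0.\tag{10}$$
By (C2), it follows that $G(u,x)>\Lambda(x)$ when $u'v<0$. So an optimal balanced family at $x$ has $u_i'v\ge0$ for all $i$. In a convex combination of this family equal to zero, the members with positive weight are then orthogonal to $v$. These members are balanced, whence
$$\Lambda(x+tv)\le\Lambda(x)\qquad\text{for all real }t.\tag{11}$$

If $\pi(x)=0$, then (11) puts a whole line in $A(\eta)$, contrary to Step 1. So $0<\pi(x)<1$. Let $0<t\le1$. For $u'v\le0$, (10) gives $G(u,x+tv)\ge\Lambda(x)>\pi(x)$. For $u'v>0$ we have $G(u,x+tv)\ge G(u,x)\ge\pi(x)$, and (C2) excludes equality in both places. As the depth is an attained minimum, $\pi(x+tv)>\pi(x)$.

With (11) this gives $\Delta(x+tv)<\eta$. Hence $T(P(\varepsilon,x+tv))=x+tv\to x$ as $t\to0$. Since $A(\eta)$ is closed and contains every $T(P(\varepsilon,Q))$, the closure statement follows, and so does equality in (9). $\square$

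**Proof of Corollary 3.1.** The first assertion follows from (8). For the second, let $P_n=(1-\frac1n)P+\frac1n\operatorname{Normal}_d(0,I_d)$. This distribution satisfies (C1) and (C2), and its halfspace probabilities are within $1/n$ of those of $P$. Put $\nu=P+\eta Q$ and take $x_n\in\operatorname{Med}(P_n+\eta Q)$. Theorem 3.1 for $P_n$ gives $\Delta(x_n)\le\eta+2/n$. Also $\pi(x_n;\nu)\ge\Pi(\nu)-2/n$. By compactness of the depth regions, $(x_n)$ has a limit point, and this point lies in $A(\eta)\cap\operatorname{Med}(\nu)$. $\square$

The proofs for Section 4 use two lemmas, in which (C1)–(C3) are assumed. Each $u\in U$ minimizes $w\mapsto F_w(0)$, and so
$$F_{u+\theta}(s)=\Pi+f_us+o(|\theta|+|s|).\tag{12}$$

**Lemma A.1.** *Suppose that $U\cap x^\perp$ is balanced, where $x=0$ is allowed. If $y\notin[0,x]$, then some closed halfspace of probability less than $\Pi$ contains $y$ but not $x$. In particular, $\operatorname{Med}(P)=\{0\}$ and $\|L(\eta)\|\to0$ as $\eta\to0$.*

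Uniqueness of the median under conditions of this kind is discussed by Laketa and Nagy (2022).

**Proof.** Write $\sum b_iu_i=0$ with $b_i>0$ and $u_i\in U\cap x^\perp$. If $u_i'y<0$ for some $i$, take $H(u_i,y)$. Otherwise all $u_i'y$ vanish. Let $u$ be one of the $u_i$. Separating $y$ from $[0,x]$ within $u^\perp$ gives $\theta\perp u$ with $\theta'y<\min\{0,\theta'x\}$. For small $s>0$, the halfspace $H(u+s\theta,y)$ omits $x$, and by (12) its probability is $\Pi+sf_u\theta'y+o(s)<\Pi$.

The case $x=0$ gives uniqueness. The sets $L(\eta)$, compact for small $\eta$, then decrease to $\{0\}$. $\square$

**Lemma A.2.** *As $x\to0$, we have $\pi(x)=\Pi-m(x)+o(|x|)$ and $\Lambda(x)=\Pi+\ell(x)+o(|x|)$.*

**Proof.** Let $t_n\downarrow0$ and $h_n\to h$. For fixed $u\in U$,
$$\{G(u,t_nh_n)-\Pi\}/t_n\to f_uu'h.\tag{13}$$
Suppose next that unit vectors $u_n\to u$ satisfy $G(u_n,t_nh_n)\le\Pi+O(t_n)$. Then $u\in U$ by continuity. Since $G(u_n,0)\ge\Pi$, the mean value theorem gives
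$$\liminf\{G(u_n,t_nh_n)-\Pi\}/t_n\ge f_uu'h.\tag{14}$$

Apply (13) to a balanced family attaining $\ell(h)$. This gives $\limsup\{\Lambda(t_nh_n)-\Pi\}/t_n\le\ell(h)$. For the reverse inequality, apply (14) along convergent subsequences of optimal families at $t_nh_n$, noting that limits of balanced families are balanced. The same argument with single directions gives $\{\pi(t_nh_n)-\Pi\}/t_n\to-m(h)$. Compactness of the sphere yields the stated expansions. $\square$

**Proof of Theorem 4.2(a).** The hypothesis and (3) give $\Lambda(x)=\Pi$. The case $\pi(x)>\Pi-\eta$ therefore follows from Theorem 3.1.

In the other case, (8) shows that no point has depth above $\Pi$ under $P+\eta\delta_x$. Let $y\in[0,x]\cap L(\eta)$. A halfspace containing $y$ either contains $0$, and has mass at least $\Pi$, or contains $x$, and has mass at least $\pi(y)+\eta\ge\Pi$. So $y$ is a median. Points outside $L(\eta)$ have depth below $\Pi$, and by Lemma A.1 so do points outside $[0,x]$.

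For small $\eta$ we have $x\notin L(\eta)$. The median set is then $[0,t_\eta x]$, where $\pi(t_\eta x)=\Pi-\eta$ and $t_\eta\to0$. Its centroid is $t_\eta x/2$, and Lemma A.2 gives $\eta/t_\eta\to m(x)$. $\square$

**Proof of Theorem 4.1.** Let $c$ be the minimum in (5), attained at $h$. By Lemma A.2, $\Delta(x)=\ell(x)+m(x)+o(|x|)$. Since $A(\eta)\subset L(\eta)$ shrinks to $\{0\}$, we have $(c-o(1))|x|\le\eta$ uniformly on $A(\eta)$. Conversely, if $0<K<1/c$, then $K\eta h\in A(\eta)$ for all small $\eta$. Theorem 3.2 now gives (5).

If (a) holds, then $m>0$ on the sphere, and (b) follows. Clearly (b) implies (c). If (a) fails, some $x\ne0$ has $u'x\ge0$ for all $u\in U$. Since $U$ is balanced, so is $U\cap x^\perp$, and $m(x)=0$. Theorem 4.2(a) then gives $\gamma=\infty$.

When $d=2$, a balanced set $U\cap x^\perp$ is an antipodal pair. This forces $\Pi=\frac12$ and $U=S^1$, so (a) cannot fail. $\square$

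**Proof of Theorem 4.2(b).** Boundedness follows from Theorem 4.1. We claim that, if $\eta_n\downarrow0$ and $h_n\to h$, then
$$\{\pi(\eta_nh_n;P+\eta_n\delta_x)-\Pi\}/\eta_n\to\psi_x(h).\tag{15}$$

For the upper bound, fix $u\in U$. If $u'x\ne0$, use (13) and note that, for large $n$, $H(u,\eta_nh_n)$ contains $x$ exactly when $u'x<0$. If $u'x=0$, choose $K$ with $K|x|^2>|h|$. For large $n$ the halfspace $H(u+K\eta_nx,\eta_nh_n)$ omits $x$, and by (12) its probability is $\Pi+\eta_nf_uu'h+o(\eta_n)$.

For the lower bound, take unit vectors $u_n$ attaining the depth in (15) to within $o(\eta_n)$, and consider any subsequence with $u_n\to u$. Then (14) applies. Moreover, if $u'x<0$, then eventually $x\in H(u_n,\eta_nh_n)$. This proves (15).

Finally, apply (15) to a convergent sequence of rescaled medians and to an arbitrary constant sequence. The limit of the former must maximize $\psi_x$. $\square$

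**Proof of Corollary 4.1.** Put $w_j=f_{u_j}u_j$, and choose $a_j>0$ with $\sum a_j=1$ and $\sum a_jw_j=0$. The linear map $(h,c)\mapsto(w_j'h-c)_j$ is injective, as one sees by averaging with the weights $a_j$, and hence is bijective. So for each $s\in\mathbb R^{d+1}$ there is a unique $h(s)$, linear in $s$, making $w_j'h+s_j$ independent of $j$.

We have $\min_j(w_j'h+s_j)\le\sum a_js_j$, with equality exactly at $h=h(s)$. Theorem 4.2(b) therefore gives the influence function.

The only balanced subset of $U$ is $U$ itself, so $\ell(h)+m(h)=\max_jw_j'h-\min_jw_j'h$. The set where this is at most $1$ is the image of $[0,1]^{d+1}$ under $s\mapsto h(s)$. By (5), $\gamma^*=\max_J|h_J|$.

The vectors $(w_j'x)_j$ fill the hyperplane $\{t:\sum a_jt_j=0\}$. Hence every nonempty proper subset $J$ occurs as $\{j:u_j'x<0\}$ for some $x$. The other two subsets give $h_J=0$. Thus $\gamma=\gamma^*$. $\square$

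**Proof of Theorem 4.3.** For $\theta\in u_j^\perp$, write $|\theta|_j^2=\theta'\Gamma_j\theta$. Put
$$E_j=\{\theta\in u_j^\perp:|\theta|_j^2\le2\},\qquad K=M^{-1}\sum_jb_j\,pE_j,$$
where the sum is a Minkowski sum. Computing support functions shows that the asserted limit is $\|K\|$. Taylor's formula gives, for $\theta\in u_j^\perp$,
$$F_{u_j+\theta}(s)=\Pi+f_js+\tfrac12|\theta|_j^2+o(|s|+|\theta|^2).\tag{16}$$
We write points as $x=\sqrt\eta\,y+\eta z$ with $y\in N$ and $z\in N^\perp$.

*Step 1: $y$ and $z$ stay bounded for $x\in L(\eta)$ as $\eta\to0$.* By Lemma A.1, $x\to0$. The inequalities $F_{u_j}(\eta u_j'z)\ge\Pi-\eta$ bound each $u_j'z$ from below. Since $\sum b_ju_j'z=0$ and the $u_j$ span $N^\perp$, $z$ is bounded. Now use (16) for the halfspace $H(u_0-c\sqrt\eta\,y,x)$, with $c>0$ fixed. This gives
$$-1\le f_0u_0'z-cf_0|y|^2+\tfrac12c^2|y|_0^2+o(1+|y|^2).$$
For small $c$ this bounds $y$.

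*Step 2: the local expansion.* Uniformly for bounded $y$, $z$ and $\vartheta\in u_j^\perp$, (16) yields
$$G(u_j+\sqrt\eta\,\vartheta,x)=\Pi+\eta\Big\{c_j(y,z)+\tfrac12\big|\vartheta+f_j\Gamma_j^{-1}y\big|_j^2\Big\}+o(\eta),\tag{17}$$
where $c_j(y,z)=f_ju_j'z-\frac12f_j^2y'\Sigma_jy$.

For bounded $y$ and $z$, this expansion covers every direction $u$ with $G(u,x)\le\Pi+\eta$. Indeed, such a direction approaches $U$. It is therefore a positive multiple of some $u_j+\sqrt\eta\,\vartheta$ with $\sqrt\eta\,\vartheta\to0$. Then (16) gives $|\vartheta|^2\le C(1+|\vartheta|)$ for a constant $C$, so $\vartheta$ is bounded.

*Step 3: the upper bound.* Take $x\in A(\eta)$ along a sequence $\eta\to0$. Then $\Lambda(x)\le\pi(x)+\eta\le\Pi+\eta$. By Step 2, an optimal balanced family can be written as $u_{j(i)}+\sqrt\eta\,\vartheta_i$, $0\le i\le d$, with bounded $\vartheta_i$ and
$$\sum_i\beta_i\big(u_{j(i)}+\sqrt\eta\,\vartheta_i\big)=0,\qquad\beta_i\ge0,\quad\sum_i\beta_i=1.$$
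Pass to a subsequence along which the $j(i)$ are constant and $y,z,\beta_i,\vartheta_i$ converge, and use the same symbols for the limits. Affine independence gives $\sum_{i:\,j(i)=j}\beta_i=b_j$. Projecting on $N$ before taking the limit gives $\sum_i\beta_ip\vartheta_i=0$.

With $j=j(i)$, the probability of the $i$th halfspace is at most
$$\pi(x)+\eta\le G(u_j-\sqrt\eta\,f_j\Gamma_j^{-1}y,\,x)+\eta.$$
By (17), therefore, $\vartheta_i+f_j\Gamma_j^{-1}y\in E_j$ in the limit. Project these inclusions on $N$, multiply by $\beta_i$ and add. Since the $E_j$ are convex, $My\in\sum_jb_jpE_j$, that is, $y\in K$. Hence $\limsup\|A(\eta)\|/\sqrt\eta\le\|K\|$.

*Step 4: the lower bound.* Let $0<\tau<1$ and $y\in\tau K$. Write $My=\sum b_jp\xi_j$ with $\xi_j\in\tau E_j$, and put $\vartheta_j=\xi_j-f_j\Gamma_j^{-1}y$. Then $\sum b_jp\vartheta_j=0$. As in the proof of Corollary 4.1, there is $z\in N^\perp$ for which all $c_j(y,z)$ have a common value $c$. For $x=\sqrt\eta\,y+\eta z$, Step 2 gives $\pi(x)=\Pi+\eta c+o(\eta)$.

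For small $\eta$, the projections of the $u_j+\sqrt\eta\,\vartheta_j$ on $N^\perp$ are balanced, with weights $b_j(\eta)\to b_j$. Replace $\vartheta_0$ by
$$\vartheta_0-b_0(\eta)^{-1}\sum_jb_j(\eta)\,p\vartheta_j.$$
The correction lies in $N$ and tends to zero. After it, the vectors $u_j+\sqrt\eta\,\vartheta_j$ are themselves balanced. By (17), $\Lambda(x)\le\Pi+\eta(c+\tau^2)+o(\eta)$, and so $x\in A(\eta)$ for small $\eta$. Letting $\tau\to1$ gives $\liminf\|A(\eta)\|/\sqrt\eta\ge\|K\|$. Theorem 3.2 completes the proof. $\square$

**Proof of equation (6).** Fix an interior point $x$, and regard $G(\cdot,x)$ as a function on the circle. Its derivative is proportional to the difference of the squared lengths of the two parts into which $x$ divides the chord. So the critical directions correspond to chords bisected by $x$.

A chord cutting off the vertex with coordinate $a$ is bisected by $x$ when it meets the adjacent sides at fractions $2b$ and $2c$ of their lengths. The corner then has probability $4bc$. This is a strict local minimum, since it minimizes $\lambda\mu$ subject to $b/\lambda+c/\mu=1$. The complementary halfplane gives a local maximum. The other two corners admit such chords when $a<\frac12$, and do not when $a>\frac12$. Thus for $a>\frac12$ there is one local minimum, and for $a<\frac12$ there are three, with values $4bc\le4ac\le4ab$.

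Let $\alpha<\frac12$. The set $V=\{u\in S^1:G(u,x)\le\alpha\}$ contains no antipodal pair. In a balanced triple from $V$, no two members lie in the same component of $V$. For an arc joining them would contain either the antipode of the third member or an antipodal pair. Each component contains a local minimum, so $\Lambda(x)\le\alpha$ requires three local minima with values at most $\alpha$. This proves the lower bounds in (6) for $a\neq\frac12$.

When $a<\frac12$, the three corner halfplanes cover the plane. Indeed, in barycentric coordinates $(\tilde a,\tilde b,\tilde c)$ they are the sets where
$$\tilde b/b+\tilde c/c-2,\qquad \tilde a/a+\tilde c/c-2,\qquad \tilde a/a+\tilde b/b-2$$
are nonpositive. These functions sum to zero with the positive weights $\frac12-a$, $\frac12-b$, $\frac12-c$. Together with (3), this gives the upper bounds. The case $a=\frac12$ follows by continuity. $\square$

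**Proof of equation (7).** If $x$ is not interior to the triangle, then $\pi(x)=0$. Taking $v$ in (2) along the ray from $x$ which bisects the area gives $\Lambda(x)=\frac12$. So for $\eta<\frac12$, (6) gives $A(\eta)=A'\cup A''$, where, within the triangle,
$$A'=\{4bc\ge\tfrac12-\eta\},\qquad A''=\{a<\tfrac12,\ 4b(a-c)\le\eta\}.$$
Denote the three expressions in (7) by $B_1,B_2,B_3$. We use
$$|x|^2=2(a^2+b^2+c^2)-\tfrac23=(a-c)^2+3(b-\tfrac13)^2.$$

The set $A'$ is empty for $\eta<\frac1{18}$. On a curve where $bc$ is constant, $|x|^2$ is a convex function of $b+c$, and so is largest where $a=b$ or $b=c$. Solving $4bc=\frac12-\eta$ on these two rays gives $\|A'\|=\max\{B_2,B_3\}$ for $\eta\ge\frac1{18}$.

Next let $\eta<\frac14$ and $x\in A''$, and put $w=a-c$. The ordering of the coordinates gives $|b-\frac13|\le w/3$, so $|x|\le2w/\sqrt3$. The inequality $a<\frac12$ gives $w<b$, so $4w^2\le\eta$ and $w<\frac14$. Also $\eta\ge4bw\ge\frac43w(1-w)$. Hence $w\le\frac12(1-\sqrt{1-3\eta})$ and $|x|\le B_1$. Equality is attained on the ray $b=c$.

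If $\eta\ge\frac14$, then $A''\subset A'$. This is immediate at points with $4ab\ge\frac12$. At the remaining points of $A''$ we have $\frac14<b<\frac12$, and so $bc=b(1-b)-ab>\frac3{16}-\frac18=\frac1{16}$.

It remains to compare the three expressions. Writing $B_i=2\sqrt3\,s$, they correspond respectively to
$$\eta=4s-12s^2\ \ (s<\tfrac1{12}),\qquad \eta=8(s+\tfrac1{12})^2,\qquad \eta=\tfrac12-4(\tfrac13-s)^2.$$
In the relevant range $s>0$, the first two cross only at $s=(4-\sqrt6)/60$, where $\eta=\eta_1$. The last two cross only at $s=\frac19$, where $\eta=\eta_2$. Thus $B_1\ge B_2$ exactly for $\eta\le\eta_1$, and $B_2\ge B_3$ exactly for $\frac1{18}\le\eta\le\eta_2$. This gives (7). $\square$
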